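\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\h}{\mathrm{h}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theo}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Gap to the Cut-Set Bound in Gaussian Parallel Relay Networks with Highly Correlated Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $N$ relays that observe a source in Gaussian noise and reach the destination over noiseless links. The noises consist of a common component of rank $k<N$ plus independent components of variance $2^{-2L}$. The gains of the signal and of the common noise are fixed and in general position. It is shown that the gap between the cut-set bound and the capacity, maximized over the link rates, stays bounded as $L\to\infty$ if and only if certain cross-ratios of the noise gains are algebraic and the signal gains satisfy a Diophantine condition over the field that they generate. For almost all gains, the gap is bounded when $k=1$ or $k=N-1$, and has the exact order $L^{D/(D+1)}$, with $D=(k-1)(N-k-1)$, when $2\le k\le N-2$. For example, with four relays, rank two and link rates $L/2$, the capacity is $L-\Theta(\sqrt L)$ for almost all gains. The converse applies to arbitrary codes and relay operations.
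\end{abstract}

\section{Introduction}

In a Gaussian relay network with independent noises, the cut-set bound is achievable to within a constant number of bits \cite{ADT,NNC}. When several nodes hear the same interferers, their noises are correlated, and the cut-set bound credits the network with canceling the common noise. The cancellation, however, has to be carried out on signals that were compressed at different places. It is natural to ask whether the constant-gap approximation survives as the correlation becomes perfect.

For one relay, Zhou and Yu \cite{ZY} showed that it does, with a gap of $\frac12\log_2 3$ bits. In \cite{ZYchain} they gave a two-relay chain in which noisy network coding with Gaussian inputs and quantization has an unbounded gap, although another strategy restores a constant one. For two parallel relays and one interferer, Sanderovich, Peleg and Shamai \cite{SPS} found the capacity pre-log using lattices. They also showed that the cut-set bound can be loose when the signal grows much faster than the interference. Guo, Draper and Yu \cite{GDY} recently developed scalar modulo quantization for relay and diamond channels with highly correlated noises. These works leave open the size of the gap when many relays must cancel a common noise whose power is comparable to that of the signal.

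This paper settles the question for parallel relay networks with noiseless relay-to-destination links and fixed gains in general position. Theorem~\ref{th:all} and Corollary~\ref{cor} identify exactly the networks that have a constant gap, where the constant may depend on the gains. The condition is arithmetic. Theorem~\ref{th:ae} gives the exact order of the gap for almost all gains. With one interferer, a constant gap holds for almost all gains and any number of relays. With two interferers and four relays, it already fails for almost all gains, whatever strategy is used, even though the cut-set pre-log is achievable.

The relaying strategy combines modulo compression \cite{KM79,SPS,GDY} with the monomial directions of real interference alignment \cite{MOMK}, which are used much as in the repair of storage codes \cite{CJMRS}. Several random moduli are used in parallel to reach the optimal order of the gap. For interference networks, Etkin and Ordentlich \cite{EO} used sumset inequalities to prove a pre-log loss at rational gains, and Niesen and Maddah-Ali \cite{NM} obtained a constant gap for the X channel outside a small set of gains. Our converse shows that the quantization cells of any nearly optimal relay are almost invariant under addition and under multiplication by the cross-ratios. It then applies an entropy inequality modeled on Petridis's proof of Pl\"unnecke's inequality \cite{Pet}. Related penalized minimizations of entropy appear in \cite{GGMT,Rag}, and Raghavan \cite{Rag} uses one to obtain logarithmic entropy growth of iterated sums. The square root in the four-relay case parallels the theorem of Conlon and Lim \cite{CL} on transcendental dilates of finite sets.

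\section{Channel Model}

A source sends a real signal $X$ of average power at most one. Relay $i\in\{1,\dots,N\}$ observes
\begin{equation}
Y_i=h_iX+Z_i,\qquad Z_i=g_i^TS+\sigma Z_i',
\end{equation}
where $S\in\mathbb R^k$, $1\le k<N$, and the $Z'_i$ are independent standard Gaussian and i.i.d.\ in time. After $n$ channel uses, relay $i$ sends the destination a function $U_i$ of its observations that takes at most $2^{nR_i}$ values. The destination decodes from $U=(U_1,\dots,U_N)$. An observation at the destination itself corresponds to $R_i=\infty$. The capacity is denoted by $C$.

Logarithms are to base two, and
\begin{equation}
L=\log(1/\sigma)\ge1,\qquad d=N-k,\qquad D=(k-1)(d-1).
\end{equation}
If $k=1$ and all $g_i=1$, any two noises have correlation $\rho_z=1/(1+\sigma^2)$, so $L\to\infty$ is the limit $\rho_z\to1$.

Let $G$ have rows $g_i^T$. Throughout, the gains are fixed and in \emph{general position}: all $k\times k$ minors of $G$ and all $(k+1)\times(k+1)$ minors of $[\,h\;G\,]$ are nonzero. Positive constants $c,c'$ and implied constants may depend on $(h,G)$ and may change from line to line. They do not depend on $L$, the link rates or the code.

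Gaussian $X$ maximizes every term $I(X;Y_{\mathcal I})+\sum_{i\notin\mathcal I}R_i$ of the cut-set bound. If $|\mathcal I|\le k$, then $G_{\mathcal I}$ has full row rank and $I(X;Y_{\mathcal I})=O(1)$. Otherwise $h_{\mathcal I}$ lies outside the column space of $G_{\mathcal I}$, and $I(X;Y_{\mathcal I})=L+O(1)$. Hence for $R_1\ge\dots\ge R_N$ the cut-set bound is
\begin{equation}\label{cut}
\overline C=\min\{L,\;R_{k+1}+\dots+R_N\}+O(1).
\end{equation}
The quantity of interest is
\begin{equation}
\Gamma(L)=\sup_{R_1,\dots,R_N}(\overline C-C).
\end{equation}

The network has a convenient normal form. For $1\le i\le d$, write
\[
h_{k+i}X+g_{k+i}^TS=\sum_{j=1}^k\lambda^0_{ij}(h_jX+g_j^TS)+b_i^0X .
\]
All coefficients are nonzero by general position. Rescaling the observations gives
\begin{equation}\label{normal}
Y_j=T_j+\sigma_jZ'_j\quad(j\le k),\qquad
Y_{k+i}=\sum_{j=1}^k\lambda_{ij}T_j+b_iX+\sigma_{k+i}Z'_{k+i},
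\end{equation}
where $T_j=\lambda^0_{1j}(h_jX+g_j^TS)$, each $\sigma_i/\sigma$ is a nonzero constant, and
\[
\lambda_{ij}=\frac{\lambda^0_{ij}\lambda^0_{11}}{\lambda^0_{1j}\lambda^0_{i1}},\qquad
b_i=\frac{b_i^0\lambda^0_{11}}{\lambda^0_{i1}} .
\]
Thus $\lambda_{1j}=\lambda_{i1}=1$. The other $D$ entries are the \emph{cross-ratios}, collected in $\lambda\in\mathbb R^D$. They are unchanged by scaling the rows of $G$ or changing the basis of $\mathbb R^k$. These operations turn $G$ into a matrix over $\mathbb Q(\lambda)$, so this field does not depend on the labeling of the relays. Also, $(\lambda,b)$, the first $k$ rows of $[\,h\;G\,]$, and the first row and column of $\lambda^0$ together form smooth coordinates for $(h,G)$. A property of almost all $(\lambda,b)$ therefore holds, under every labeling, for almost all $(h,G)$.

\section{The Gap to the Cut-Set Bound}

The gap turns out to be governed by how nearly the $b_i$ satisfy a linear relation whose coefficients are polynomials in $\lambda$. All polynomials below have integer coefficients; for $D=0$ they are integers. The \emph{size} of a polynomial is the least integer $s\ge1$ such that its total degree is at most $s$ and the absolute values of its coefficients sum to at most $2^s$. Let $\cP_u$ be the set of polynomials with degree less than $u$ in each variable and coefficients of absolute value less than $2^u$. Its members have size $O(u)$.

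Call $\lambda$ algebraic if all of its entries are algebraic, which is automatic for $D=0$. In that case, fix a $\mathbb Q$-basis $e_1=1,e_2,\dots,e_q$ of $\mathbb Q(\lambda)$ consisting of monomials in $\lambda$, and let $\beta\in\mathbb R^{dq}$ list the products $e_\alpha b_i$.

The following two bounds are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{prop}\label{pr:ach}
Let $R_1\ge\dots\ge R_N$ and $\mu\ge1$.

(a) Suppose that
\begin{equation}\label{dio}
\Big|\sum_{i=1}^d b_ip_i(\lambda)\Big|\ge2^{-\mu u^{D+1}}
\quad\text{for all nonzero }(p_1,\dots,p_d)\in\cP_u^d,
\end{equation}
for every integer $u\ge1$ with $\mu u^{D+1}\le L$. Then $\overline C-C\le c\,\mu^{1/(D+1)}L^{D/(D+1)}$.

(b) Suppose that $\lambda$ is algebraic and that, for every integer $u\ge1$ with $\mu u\le L$, all nonzero $a\in\mathbb Z^{dq}$ with $\|a\|_\infty<2^u$ satisfy $|a\cdot\beta|\ge2^{-\mu u}$. Then $\overline C-C\le c\mu$.
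\end{prop}

\begin{prop}\label{pr:conv}
Let all link rates equal $R$, where $R\le L/d$ if $k\ge2$ and $R=L/d$ if $k=1$. If polynomials $p_1,\dots,p_d$ of size at most $s$ satisfy
\begin{equation}\label{rel}
\max_i|p_i(\lambda)|\ge1,\qquad \Big|\sum_{i=1}^d b_ip_i(\lambda)\Big|\le2^{-L},
\end{equation}
then $C\le dR-cR/s+c'$.
\end{prop}

Two observations produce relations of the form (\ref{rel}) when $D\ge1$. First, $\cP_u$ has $2^{u^{D+1}}$ members with nonnegative coefficients, and their values at $\lambda$ have magnitude at most $2^{O(u)}$. By the pigeonhole principle, for all large $u$ there is a nonzero $f_u\in\cP_u$ with
\begin{equation}\label{pig}
|f_u(\lambda)|\le2^{-u^{D+1}/2}.
\end{equation}
Second, let $t_0=1,t_1,\dots,t_J$ be positive values at $\lambda$ of polynomials of size at most $s_0$. Suppose that $t_{j-1}/t_j\le B$ for some $B\ge1$, and that $|b_1|t_J\le2^{-L}$. Successive division with remainder writes $-b_2/b_1$ as $\sum_ja_jt_j$ plus an error smaller than $t_J$, with integers $a_0=O(1)$ and $0\le a_j\le B$ for $j\ge1$. Take this sum as $p_1$, take $p_2=1$, and let the other $p_i$ be zero. Then (\ref{rel}) holds with
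\begin{equation}\label{greedy}
s\le s_0+\log(JB)+O(1).
\end{equation}

\begin{theo}\label{th:all}
Let the gains be in general position.

(i) If some cross-ratio is transcendental, then $\Gamma(L)\to\infty$.

(ii) If $\lambda$ is algebraic, then
\begin{equation}
c\,\mu_\beta(L)-c'\;\le\sup_{1\le L'\le L}\Gamma(L')\le\; c'\big(\mu_\beta(L)+1\big),
\end{equation}
where
\[
\mu_\beta(L)=\sup_{a\in\mathbb Z^{dq}\setminus\{0\}}
\frac{\min\{L,\ \log^+(1/|a\cdot\beta|)\}}{\log(2\|a\|_\infty)} .
\]
\end{theo}

\begin{IEEEproof}
(i) Apply (\ref{pig}) in one variable to a transcendental cross-ratio. For each large $u$, this gives a polynomial of size $O(u)$ whose value $t$ satisfies $0<t\le2^{-u^2/2}$. Use (\ref{greedy}) with $t_j=t^j$, $B=1/t$ and $J=2L/u^2+O(1)$. For fixed $u$ and all large $L$ we obtain $s\le cL/u$. Proposition~\ref{pr:conv} with $R=L/d$ gives $\liminf\Gamma(L)\ge cu-c'$, and $u$ is arbitrary.

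(ii) Fix $a\ne0$, and let $y$ and $z$ be the numerator and the denominator in the definition of $\mu_\beta(L)$. Write $a\cdot\beta=\sum_ib_ip_i(\lambda)$ with $p_i(\lambda)=\sum_\alpha a_{i\alpha}e_\alpha$. Some $p_i(\lambda)$ is nonzero. A fixed integer multiple of it is an algebraic integer whose conjugates are $O(2^z)$ and whose norm is at least one in absolute value. Hence $|p_i(\lambda)|\ge2^{-cz}$. Multiplying all the $p_i$ by $2^{\lceil cz\rceil}$ gives (\ref{rel}) with size at most $c_1z$ and with $L'=y-c_1z$ in place of $L$, for a constant $c_1$. If $L'\ge1$, Proposition~\ref{pr:conv} shows that the gap at $L'$, with all rates equal to $L'/d$, is at least $cy/z-c'$. If $L'<1$, then $y/z<c_1+1$. This proves the lower bound, using only equal link rates.

For the upper bound, put $\mu=2\mu_\beta(L)+1$. If $\|a\|_\infty<2^u$ and $\mu u\le L$, then $y\le2u\mu_\beta(L)<\mu u\le L$, so $|a\cdot\beta|\ge2^{-\mu u}$. Proposition~\ref{pr:ach}(b) thus bounds the gap by $c\mu$ at every $L'\le L$, provided that the rates are in nonincreasing order. Equal rates are in this order under every labeling. Comparison with the lower bound shows that relabeling changes $\mu_\beta(L)+1$ by at most a constant factor. The upper bound therefore holds for all rates.
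\end{IEEEproof}

\begin{corollary}\label{cor}
For gains in general position, $\sup_L\Gamma(L)<\infty$ if and only if $\lambda$ is algebraic and, for some $K$,
\[
|a\cdot\beta|\ge(2\|a\|_\infty)^{-K}\quad\text{for all nonzero }a\in\mathbb Z^{dq}.
\]
\end{corollary}

\begin{IEEEproof}
The displayed condition says exactly that $\mu_\beta(L)$ is bounded.
\end{IEEEproof}

The rate of growth for typical gains follows with the help of a theorem of Mikhailov \cite{Mik}, due to Nesterenko \cite{Nes} for $D=1$. It states that for almost every $\lambda\in\mathbb R^D$ there is a constant $c$ such that every nonzero integer polynomial $p$, with largest absolute coefficient $\|p\|_\infty$, satisfies
\begin{equation}\label{mik}
|p(\lambda)|\ge\exp\big(-c(\deg p+\ln\|p\|_\infty)^{D+1}\big).
\end{equation}

\begin{theo}\label{th:ae}
The following holds for Lebesgue-almost every $(h,G)$. If $k=1$ or $k=N-1$, then $\Gamma(L)=O(1)$. If $2\le k\le N-2$, then
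\begin{equation}
\Gamma(L)=\Theta\big(L^{D/(D+1)}\big)\qquad\text{as }L\to\infty,
\end{equation}
and whenever all link rates equal some $R\le L/d$,
\begin{equation}\label{sym}
cRL^{-1/(D+1)}-c'\;\le\; dR-C\;\le\; c'RL^{-1/(D+1)} .
\end{equation}
\end{theo}

\begin{IEEEproof}
Fix $\lambda$ satisfying (\ref{mik}), which is trivial for $D=0$, and draw $b$ uniformly from a cube. Each nonzero tuple in $\cP_u^d$ has an entry with $|p_i(\lambda)|\ge2^{-cu^{D+1}}$. It therefore violates (\ref{dio}) with probability $O(2^{(c-\mu)u^{D+1}})$. There are at most $2^{2du^{D+1}}$ tuples, so the union bound over all tuples and all $u$ tends to zero as $\mu\to\infty$. Hence, for almost all gains and under every labeling, (\ref{dio}) holds for all $u$ with one finite $\mu$.

Proposition~\ref{pr:ach}(a) now gives $\Gamma(L)=O(L^{D/(D+1)})$. Running the code for link rates $L/d$ during a fraction $dR/L$ of the time gives the upper bound in (\ref{sym}).

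Let $D\ge1$. By Proposition~\ref{pr:conv}, the lower bounds follow if (\ref{rel}) can be met with $s=O(L^{1/(D+1)})$. Applying (\ref{dio}) to $(f_u,0,\dots,0)$, we find constants $u_0,\mu'\ge1$ such that
\[
u^{D+1}/2\le-\log|f_u(\lambda)|\le\mu'u^{D+1}\qquad(u\ge u_0).
\]
Put $y_0=\mu'u_0^{D+1}$. Given an integer $j\ge0$, start from $y=j$. While $y\ge y_0$, select $f_u$ with $u=\lfloor(y/\mu')^{1/(D+1)}\rfloor$, and replace $y$ by $y+\log|f_u(\lambda)|$. Each step keeps $y$ nonnegative and removes at least a fraction $2^{-D-2}/\mu'$ of it. The sizes of the selected polynomials are thus dominated by a geometric series, and their product has size $O(1+j^{1/(D+1)})$. Its absolute value $t_j$ at $\lambda$ satisfies $2^{-j}\le t_j\le2^{y_0-j}$. Now apply (\ref{greedy}) with $B=2^{y_0+1}$ and $J=L+O(1)$.
\end{IEEEproof}

\section{Modulo Quantization with Random Moduli}\label{sec:ach}

This section proves Proposition~\ref{pr:ach}. Each relay quantizes the fractional parts of several multiples of its observation, and the destination cancels the common noise modulo one.

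Let $\omega$ have density proportional to $(\sin(\pi\omega/2)/\omega)^4$. Then $\E|\omega|<\infty$, and $\E e^{2\pi\mathrm i x\omega}=0$ for $|x|\ge1$.

\begin{lemma}\label{le:fejer}
For finitely many reals $x_l$ and integers $\rho_l\ge0$,
\[
\Pr\big\{\operatorname{dist}(x_l\omega,\mathbb Z)\le2^{-\rho_l}\text{ for all }l\big\}
\le\prod_l\big(5\cdot2^{-\rho_l}\big)\cdot
\#\Big\{(a_l):a_l\in\mathbb Z,\ |a_l|<2^{\rho_l},\ \Big|\sum_la_lx_l\Big|<1\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
For $\rho\ge1$ and $F=2^{\rho-1}$, the indicator of $\operatorname{dist}(x,\mathbb Z)\le2^{-\rho}$ is at most $\frac{\pi^2}{4}\big(\frac{\sin\pi Fx}{F\sin\pi x}\big)^2$. This multiple of the Fej\'er kernel has frequencies $|a|<F$ and Fourier coefficients in $[0,5\cdot2^{-\rho}]$. For $\rho=0$, use the constant one. Multiply these bounds and take the expectation.
\end{IEEEproof}

\subsection{The Scheme}

The two cases of Proposition~\ref{pr:ach} are treated together. In case (a), put $q=1$. In case (b), read $D$ as $0$ throughout this section.

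Lower $R_{k+1},\dots,R_N$ if necessary, keeping their order, so that they sum to $L'=\min\{L,\sum_iR_{k+i}\}$. Set
\[
\gamma_1=\frac1{dq\,2^{2D+1}},\quad
\gamma=\frac12\Big(\frac{\gamma_1}2\Big)^{D+1},\quad
m=\Big\lceil\frac{2\mu}{\gamma}\Big\rceil,\quad
s=\big\lceil(L'/m)^{1/(D+1)}\big\rceil .
\]
If $L'\le m$, the claim follows from (\ref{cut}) and $C\ge0$. Otherwise
\begin{equation}\label{par}
L'\le ms^{D+1}\le2^{D+1}L',\qquad \mu s^{D+1}\le L,
\end{equation}
and it suffices to achieve the rate $L'-O(ms^D)$.

Define two lists $\cF$ and $\cF'$. In case (a), $\cF$ consists of the monomials in $\lambda$ with all exponents less than $s$, and $\cF'$ of those with all exponents at most $s$. In case (b), $\cF=(e_\alpha)$ and $\cF'=(e_\alpha/q_0)$, where $q_0$ is a common denominator for the coordinates of all $\lambda_{ij}e_\alpha$ in the basis. In both cases $|\cF|=qs^D$ and $|\cF'|=q(s+1)^D$. For $\nu\in\cF$, each $\lambda_{ij}\nu$ is a signed sum of $O(1)$ members of $\cF'$. The largest magnitude $\Lambda\ge1$ in the two lists satisfies $\log\Lambda=O(s^D)$. Let
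\[
r_i=\Big\lfloor\frac{R_{k+i}}{m|\cF'|}\Big\rfloor,\qquad r=r_1,\qquad w_0=2^{L'-r}/\Lambda .
\]
Since $L'/d\le R_{k+1}\le L'$, (\ref{par}) gives $r_i\le r\le s$ and $r+1\ge\gamma_1s$.

Let $X$ be uniform on $[0,1]$, and let $\mathbf w$ consist of $m$ independent copies of $w_0\omega$. Write $\{x\}$ for the fractional part of $x$. In each channel use, and for each entry $w$ of $\mathbf w$:
\begin{itemize}
\item relay $j\le k$ sends $\lfloor2^r\{w\nu Y_j\}\rfloor$ for every $\nu\in\cF'$;
\item relay $k+i$ sends $\lfloor2^{r_i}\{w\nu Y_{k+i}\}\rfloor$ for every $\nu\in\cF$.
\end{itemize}
The link constraints are met. For fixed $\mathbf w$, this is a memoryless channel from $X$ to the relay outputs $U$. Choosing a good realization of $\mathbf w$ gives $C\ge I(X;U|\mathbf w)$.

\subsection{The Achievable Rate}

Let $Q$ list the $dm|\cF|$ integers $\lfloor2^{r_i}\{w\nu b_iX\}\rfloor$. The destination can compute
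\[
w\nu Y_{k+i}-\sum_jw\lambda_{ij}\nu Y_j \pmod 1
\]
to within $O(2^{-r_i})$. By (\ref{normal}), this quantity differs from $w\nu b_iX$ by a noise of mean magnitude $O(w_0\Lambda\sigma)=O(2^{-r})$. Each entry of $Q$ is therefore known, modulo $2^{r_i}$, up to an integer error of bounded mean magnitude, and hence of bounded entropy. It follows that
\begin{equation}\label{IQ}
I(X;U|\mathbf w)\ge I(Q;U|\mathbf w)\ge H(Q|\mathbf w)-O(ms^D).
\end{equation}
Let $X'$ be an independent copy of $X$. By Jensen's inequality, $H(Q|\mathbf w)$ is at least minus the logarithm of the probability that $X$ and $X'$ give the same $Q$. Thus
\begin{equation}\label{coll}
H(Q|\mathbf w)\ge-\log\E\,\varphi(X-X')^m,
\end{equation}
where $\varphi(x)$ is the probability that $\operatorname{dist}(w_0\omega\nu b_ix,\mathbb Z)\le2^{-r_i}$ for all $i$ and all $\nu\in\cF$.

Put $v=2^rw_0|x|$. For $v\ge1$, at least one of the following applications of Lemma~\ref{le:fejer} is available.
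\begin{enumerate}
\item Suppose $v\ge2^{r+\mu s^{D+1}}$. By the hypothesis with $u=s$, only $a=0$ is counted. Hence $\varphi\le5^{d|\cF|}2^{-|\cF|\sum_ir_i}$.
\item Suppose $v\le2^{2r}$. Keeping only the condition with $i=1$ and $\nu=1$ gives $\varphi\le5\cdot2^{-r}+10/(|b_1|v)\le cv^{-1/2}$.
\item Otherwise, $y=\log v-r$ lies in $[\frac12\log v,\ \mu s^{D+1})$. Let $z=(y/\mu)^{1/(D+1)}$ and $u=\min\{r,\lfloor z\rfloor\}$. Then $u+1\ge\gamma_1z$, so
\[
u^{D+1}\ge\big((u+1)/2\big)^{D+1}-1\ge(\gamma/\mu)\log v-1 .
\]
If $u\ge1$, keep only $i=1$ and the $u^D$ monomials with exponents less than $u$ (only $\nu=1$ when $D=0$), and relax the resolution to $2^{-u}$. Since $w_0|x|\ge2^{\mu u^{D+1}}$, again only $a=0$ is counted. Hence $\varphi\le5^{s^D}2^{-u^{D+1}}\le2\cdot5^{s^D}v^{-\gamma/\mu}$. This also holds if $u=0$.
\end{enumerate}
As $m\gamma/\mu\ge2$ and $m\ge4$, for all $x$ we have
\[
\varphi(x)^m\le2^{O(ms^D)}\Big(\min\{1,v^{-2}\}+2^{-m|\cF|\sum_ir_i}\Big).
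\]
For $x=X-X'$, the density of $v$ is at most $2\Lambda2^{-L'}$. Moreover, by (\ref{par}),
\[
m|\cF|\sum_ir_i\ge(1-D/s)L'-dm|\cF|\ge L'-O(ms^D).
\]
Therefore $\E\varphi^m\le2^{-L'+O(ms^D)}$. Together with (\ref{IQ}) and (\ref{coll}), this proves Proposition~\ref{pr:ach}.

\section{Looseness of the Cut-Set Bound}\label{sec:conv}

This section proves Proposition~\ref{pr:conv}. The main object is the uncertainty that a relay's message leaves about its input.

\subsection{An Entropy Inequality for Dilates}

A \emph{pair} $\V=(V,\Omega)$ consists of a random vector $V\in\mathbb R^n$ with finite second moment and side information $\Omega$. Its entropy $\h(\V)$ is the differential entropy $\h(V|\Omega)$. Put $a\V=(aV,\Omega)$. A sum of pairs always uses independent copies and retains all side information. For $\h(\V)$ finite, define
\[
\tau(\W\|\V)=\h(\V+\W)-\h(\V)=I(W;V+W|\Omega_V,\Omega_W)\ge0 .
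\]
This quantity is unchanged when both pairs are scaled by the same nonzero number. It obeys the standard rules (cf.\ \cite{KoM})
\begin{align}
\tau(\W\|\V+\V')&\le\tau(\W\|\V),\label{r1}\\
\tau(\W+\W'\|\V)&\le\tau(\W\|\V)+\tau(\W'\|\V),\label{r2}\\
\tau(\W\|\V)&\le\tau(\W\|\V')+\tau(\V'\|\V),\label{r3}\\
\tau(-\V\|\V)&\le2\tau(\V\|\V).\label{r4}
\end{align}
Indeed, (\ref{r1}) is data processing. Rules (\ref{r2}) and (\ref{r3}) follow from it by expanding $\h(\V+\W+\W')$ and $\h(\V+\V'+\W)$ one summand at a time. Rule (\ref{r4}) follows from $\h(V-V')+\h(V'')\le\h(V+V'',V'+V'')$ for independent copies, conditioned on their side information.

For a finite list $\cC$ of nonzero reals, write $\cC\V=\sum_{x\in\cC}x\V$. The product of two lists consists of all pairwise products, with multiplicity.

\begin{lemma}\label{le:dil}
Let $\cA$ list $1$, $-1$ and the $D$ entries of $\lambda$. Let $\h(\V)$ be finite, and put $\delta=\h(\cA\V)-\h(\V)$. Then every polynomial $p$ of size at most $s$ satisfies
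\[
\tau\big(p(\lambda)\V\,\|\,\V\big)\le20\,s\,\delta .
\]
\end{lemma}

The point is that the cost is linear in $s$, although $p$ may have on the order of $s^D$ coefficients of $s$ bits each.

\begin{IEEEproof}
Let $t=3s+1$ and $K=1+1/t$. A \emph{refinement} of $\V$ is a pair $(V,(\Omega,\Omega'))$ of finite entropy. On refinements, $\Phi(\W)=\h(\cA\W)-K\h(\W)$ is at least $-\h(\V)/t$. Choose a refinement $\V_*$ with $\Phi(\V_*)\le\Phi(\V)$ that is within $\eta$ of the infimum. Write $\psi(\cC)=\h(\cC\V_*)-\h(\V_*)$ and $\iota=\h(\V)-\h(\V_*)\ge0$. Then
\begin{equation}\label{pen}
\psi(\cA)+\iota/t\le\delta .
\end{equation}

We claim that for every list $\cC$ beginning with $1$,
\begin{equation}\label{pet}
\psi(\cA\cC)\le\psi(\cA)+K\psi(\cC)+|\cC|\eta .
\end{equation}
This is clear for $\cC=(1)$. Let $\cC^+$ be $\cC$ with one entry appended. Take an array of independent copies $V_{a,x}$ of $\V_*$, with rows indexed by $\cA$ and columns by $\cC^+$, and condition throughout on all their side information. Let $B_a=\sum_xxV_{a,x}$, and let $B'=\sum_aaV_{a,\mathrm{last}}$ be formed from the last column. Let $\W$ be $V_{a,\mathrm{last}}$, with $B_a$ and the side information of its row as side information. This is a refinement of $\V$, and
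\[
\h(\V_*)-\h(\W)=I(V_{a,\mathrm{last}};B_a)=\psi(\cC^+)-\psi(\cC).
\]
Since the rows are i.i.d.,
\begin{align*}
\psi(\cA\cC^+)-\psi(\cA\cC)&=I\Big(B';\sum_aaB_a\Big)\le I\big(B';(B_a)_a\big)\\
&=\h(\cA\V_*)-\h(\cA\W)\le K\big(\h(\V_*)-\h(\W)\big)+\eta,
\end{align*}
where the last step uses the choice of $\V_*$. This proves (\ref{pet}) by induction. Iterating it gives, as $\eta\to0$,
\begin{equation}\label{grow}
\psi(\cA^t)\le\delta(1+K+\dots+K^{t-1})+o(1)\le2t\delta+o(1).
\end{equation}

We may assume $p(\lambda)\ne0$. Write $p(\lambda)=\nu_1+\dots+\nu_J$ as a sum of $J\le2^s$ signed monomials. Padding with factors $\pm1$ shows that each signed monomial of degree at most $s$ occurs at least $2^{t-s-1}=2^{2s}$ times in $\cA^t$. Let $\mathsf N_l$ be the sum of $l$ copies of $\V_*$. Then $\sum_j\nu_j\mathsf N_{2^s}$ and $\mathsf N_{2^s+1}$ are both subsums of $\cA^t\V_*$. By (\ref{r1}),
\[
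2^s\tau(\V_*\|\mathsf N_{2^s})\le\sum_{l=1}^{2^s}\tau(\V_*\|\mathsf N_l)
=\h(\mathsf N_{2^s+1})-\h(\V_*)\le\psi(\cA^t).
\]
Let $N^{(1)},\dots,N^{(J)}$ be independent copies of $\mathsf N_{2^s}$. Conditioning on all side information,
\[
\tau\big(p(\lambda)\V_*\|\cA^t\V_*\big)
\le I\Big(V;\sum_j\nu_j(V+N^{(j)})\Big)
\le\sum_jI(V;V+N^{(j)})\le\psi(\cA^t).
\]
Hence $\h(\V_*+p(\lambda)\V_*)\le\h(\V_*)+2\psi(\cA^t)$. Dropping $\Omega'$ from the two summands raises the left side by at most $2\iota$. By (\ref{pen}) and (\ref{grow}),
\[
\tau\big(p(\lambda)\V\|\V\big)\le\iota+2\psi(\cA^t)\le5t\delta+o(1).
\]
Let $\eta\to0$ and use $t\le4s$.
\end{IEEEproof}

\subsection{Reduction to Independent Inputs}

Assume the hypotheses of Proposition~\ref{pr:conv}, and put $\Delta=1+\max\{0,dR-C\}$. In view of (\ref{cut}), it suffices to prove $R\le cs\Delta$. From now on, all signals are vectors of length $n$, and $\ell=nR$. The notation $x\lesssim y$ means $x\le y+cn\Delta$. By Fano's inequality, there is a code with $I(X;U)\ge d\ell-n\Delta$. Write $U_0=(U_1,\dots,U_k)$.

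Let $z_t\in\mathbb R^{k+1}$ be the value of $(X,T_1,\dots,T_k)$ at time $t$. The density of $(T_1,\dots,T_k)$ given $X$ is a constant multiple of $\exp(-\frac12\sum_tz_t^TPz_t)$, for a fixed symmetric matrix $P$. Choose $\kappa$ with $\kappa I\succ P$, let $B=(\kappa I-P)^{1/2}$, and let $\Theta_t$ be $Bz_t$ plus independent standard Gaussian noise. Given $\Theta=\theta$, the joint law of $(X,T_1,\dots,T_k)$ is proportional to
\[
P_X(x)\exp\Big(\sum_t\big(\theta_t^TBz_t-\tfrac\kappa2\|z_t\|^2\big)\Big).
\]
Thus $X,T_1,\dots,T_k$ are conditionally independent, and each $T_j$ is conditionally Gaussian with covariance $\kappa^{-1}I$.

In particular, $U_0$ is conditionally independent of $X$, so $d\ell-I(X;U|\Theta=\theta)\ge0$. The mean of this difference is at most $n\Delta+I(X;\Theta)\lesssim0$. By Markov's inequality, we can fix $\theta$ so that the following hold under the conditional law:
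\begin{enumerate}
\item[(P1)] $X,T_1,\dots,T_k$ and the standard Gaussian noises $Z'_i$ are independent;
\item[(P2)] $I(X;U)\gtrsim d\ell$;
\item[(P3)] $\E\|X\|^2=O(n)$, $\E\|T_j-\E T_j\|^2=O(n)$ and $\h(T_j)\gtrsim0$.
\end{enumerate}
We work under this law. By (P3), any bounded linear combination of these vectors and their copies has entropy $\lesssim0$. Put $\V_j=(T_j,U_j)$ and $\V=\V_1$.

When $k=1$, one more conditioning is needed. The argument is an instance of the entropic Balog--Szemer\'edi--Gowers method \cite{Tao}.

\begin{lemma}\label{le:k1}
If $k=1$ and $R=L/d$, then (P1)--(P3) can be arranged to hold together with $\tau(\V\|\V)\lesssim0$.
\end{lemma}

\begin{IEEEproof}
Write $T=T_1$ and $\tilde X=b_1X+\sigma_2Z'_2$, so that $Y_2=T+\tilde X$. Revealing $T$ gives
\[
nL\lesssim I(X;U)\le I\big(X;(b_iX+\sigma_{i+1}Z'_{i+1})_{i\le d}\big)
\lesssim I(X;\tilde X)\lesssim\h(\tilde X)+nL .
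\]
The third step holds because each observation in the list differs from a multiple of $\tilde X$ by noise of variance $O(\sigma^2)$. Hence $\h(\tilde X)\gtrsim0$, and $I(T;Y_2)=\h(Y_2)-\h(\tilde X)\lesssim0$. Also
$I(\tilde X;U_1,U_2)\ge I(X;U_1,U_2)\ge I(X;U)-(d-1)\ell\gtrsim\ell$,
so $\h(\tilde X|U_1,U_2)\lesssim-\ell$.

Let $\Theta'$ be $T$ plus an independent copy of $\tilde X$, and let $U^*$ be the output of relay 2 on input $\Theta'$. Let $(T^\circ,U_1^\circ)$ be a conditionally independent copy of $(T,U_1)$ given $\Theta'$, and put $F=(U_1,U_1^\circ,U^*)$. Then
\[
\h(T-T^\circ|F)+\h(\Theta'|T,T^\circ,F)\le\h(\Theta'-T,\Theta'-T^\circ|F)
\le2\h(\tilde X|U_1,U_2)\lesssim-2\ell .
\]
The second term on the left is at least $\h(\Theta')-2I(T;\Theta')-\ell\gtrsim-\ell$. Likewise, $\h(T|\Theta',U_1)\ge\h(T)-I(T;\Theta')-\ell\gtrsim-\ell$. Therefore
\[
\h(T-T^\circ|\Theta',U_1,U_1^\circ)-\h(T|\Theta',U_1)\lesssim0 .
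\]
The left side is the mean of $\tau(-\V\|\V)$ computed given $\Theta'=\theta'$.

Conditioning on $\Theta'$ preserves (P1) and the law of $X$. Consider four nonnegative functions of $\theta'$: the quantity $\tau(-\V\|\V)$; the difference $d\ell-I(X;U)$; the relative entropy of the law of $T$ from its previous Gaussian law; and the second moment of $T$ about its previous mean. The first three have mean $\lesssim0$, and the fourth has mean $O(n)$. Fix $\theta'$ at which each is at most five times its mean. The Gaussian density is at most $2^{O(n)}$, so the bound on the relative entropy gives $\h(T)\gtrsim0$. Thus (P1)--(P3) hold. Finally, (\ref{r3}) gives $\tau(\V\|\V)\le\tau(\V\|-\V)+\tau(-\V\|\V)=2\tau(-\V\|\V)\lesssim0$.
\end{IEEEproof}

\subsection{The Quantization Cells Are Nearly Invariant}

Let $M_i=\sum_j\lambda_{ij}T_j$ and $A_i=M_i+b_iX$. By (P1), the pair $\M_i=(M_i,U_0)$ equals $\sum_j\lambda_{ij}\V_j$. For each $i$,
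\[
d\ell\lesssim I(X;U_{k+1},\dots,U_N|U_0)\le(d-1)\ell+H(U_{k+i})-H(U_{k+i}|X,U_0).
\]
Since $H(U_{k+i})\le\ell$, this gives
\begin{equation}\label{det}
H(U_{k+i}|X,U_0)\lesssim0 .
\end{equation}
It also gives $\ell\lesssim I(U_{k+i};X,U_0)\le I(A_i;X,U_0)=\h(A_i)-\h(\M_i)$. Hence $\h(\M_i)\lesssim-\ell$, whereas $\h(\V_j)\ge\h(T_j)-\ell\gtrsim-\ell$. For $j\ge2$, it follows that
\[
\tau(\lambda_{ij}\V_j\|\V)\le\h(\M_i)-\h(\V)\lesssim0,\qquad
\tau(\V\|\V_j)\le\h(\M_1)-\h(\V_j)\lesssim0 .
\]
Rule (\ref{r3}) then gives $\tau(\lambda_{ij}\V\|\V)\lesssim0$. Taking $i=1$ yields $\tau(\V\|\V)\lesssim0$ when $k\ge2$, and Lemma~\ref{le:k1} supplies this when $k=1$. By (\ref{r2}) and (\ref{r4}),
\begin{equation}\label{inv}
\tau(-\V\|\V)\lesssim0,\qquad\tau(\M_i\|\V)\lesssim0,\qquad
\delta=\h(\cA\V)-\h(\V)\lesssim0 .
\end{equation}

\subsection{One Relay Is Nearly Redundant}

Let $(V^{(i)},\Omega^{(i)})$, $0\le i\le d$, be copies of $\V$ that are independent of each other and of everything else. For $1\le i\le d$, define
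\[
\Sigma_i=(b_iX+V^{(i)},\,\Omega^{(i)}),\qquad
\Xi_i=(A_i+V^{(0)},\,\Omega^{(0)}).
\]
We first show that $\Sigma_i$ can replace the message of relay $k+i$:
\begin{equation}\label{repl}
H(U_{k+i}|\Sigma_i,U_0)\le H(U_{k+i}|\Xi_i)+I(U_{k+i};\Xi_i|\Sigma_i,U_0)\lesssim0 .
\end{equation}
Both $U_{k+i}$ and $\Xi_i$ are generated from $A_i$ using independent randomness. For the first term, (\ref{det}) gives
\begin{align*}
H(U_{k+i}|\Xi_i)&\lesssim I(U_{k+i};X,U_0|\Xi_i)
\le I(A_i;X,U_0)-I(\Xi_i;X,U_0)\\
&=\h(A_i)-\h(\M_i)-\h(A_i+V^{(0)}|\Omega^{(0)})+\h(\M_i+\V)\\
&\le\h(\M_i+\V)-\h(\M_i)\le\tau(\M_i\|\V)\lesssim0,
\end{align*}
where we used $\h(\M_i)\ge\h(\V)$. The second term is at most
\[
I(A_i;\Xi_i|\Sigma_i,U_0)
=\h(M_i-V^{(i)}+V^{(0)}|\Omega^{(0)},\Sigma_i,U_0)-\h(\V)
\le\tau(\M_i\|\V)+\tau(-\V\|\V)\lesssim0 .
\]
This proves (\ref{repl}). Since $U_0$ is independent of $(X,\Sigma_1,\dots,\Sigma_d)$, (P2) and (\ref{repl}) imply
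\[
d\ell\lesssim I(X;\Sigma_1,\dots,\Sigma_d).
\]
The $\Sigma_i$ are conditionally independent given $X$, and each satisfies
$I(X;\Sigma_i)=\h(b_iX+V^{(i)}|\Omega^{(i)})-\h(\V)\lesssim\ell$.
Choose $i_0$ with $|p_{i_0}(\lambda)|\ge1$, and let $\Sigma'$ collect the other $\Sigma_i$. Then
\[
\ell\lesssim I(X;\Sigma_{i_0}|\Sigma')
=\h(b_{i_0}X+V^{(i_0)}|\Omega^{(i_0)},\Sigma')-\h(\V).
\]
Multiplying the vector on the right by $p_{i_0}(\lambda)$ does not lower its entropy. Nor does adding the known vectors $p_i(\lambda)(b_iX+V^{(i)})$ for $i\ne i_0$. With $\varepsilon=\sum_ib_ip_i(\lambda)$, and with $\varepsilon X$ regarded as a pair without side information, we obtain
\begin{equation}\label{last}
\ell\lesssim\h\Big(\varepsilon X+\sum_ip_i(\lambda)\V\Big)-\h(\V)
\le\tau(\varepsilon X\|\V)+\sum_i\tau\big(p_i(\lambda)\V\|\V\big).
\end{equation}
Since $|\varepsilon|\le\sigma$, the private noise of relay 1 masks $\varepsilon X$. Precisely, by (P1) and (P3),
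\[
\tau(\varepsilon X\|\V)\le I(X;T_1+\varepsilon X,Y_1)
\le I(X;T_1+\varepsilon X)+I(X;\varepsilon X-\sigma_1Z'_1)\lesssim0 .
\]
By Lemma~\ref{le:dil} and (\ref{inv}), the sum in (\ref{last}) is at most $csn\Delta$. Hence $R\le cs\Delta$, which proves Proposition~\ref{pr:conv}.

\section{Examples}

Consider first three relays with equally correlated noises, so that $k=1$ and $g_i=1$. Let the signal gains be $(0,1,\xi)$ with $\xi\ne0,1$. Here $\beta=(1,\xi)$. By Corollary~\ref{cor}, the gap is bounded as $\rho_z\to1$ exactly when $\xi$ is neither rational nor a Liouville number. For rational $\xi$, Proposition~\ref{pr:conv} applies with a fixed $s$, and $\Gamma(L)=\Theta(L)$.

Next, let four relays observe, apart from their private noises,
\[
S_1,\qquad S_2,\qquad S_1+S_2+X,\qquad S_1+\lambda S_2+\xi X,
\]
where $0,1,\lambda,\xi$ are distinct. With all link rates equal to $L/2$, the cut-set bound is $L+O(1)$ in every case. The capacity behaves as follows.
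\begin{center}
\begin{tabular}{ll}
\hline
Gains & $L-C$\\
\hline
$\lambda=\sqrt2,\ \xi=\sqrt3$ & $O(1)$\\
$\lambda=\sqrt2,\ \xi=1+\sqrt2$ & $\Theta(L)$\\
$\lambda=\pi$, any admissible $\xi$ & tends to infinity\\
almost every $(\lambda,\xi)$ & $\Theta(\sqrt L)$\\
\hline
\end{tabular}
\end{center}
In the first row, $\beta=(1,\sqrt2,\sqrt3,\sqrt6)$ is a basis of a number field, so the norm bound gives the condition of Corollary~\ref{cor}. The second row has the exact relation $(1+\lambda)b_1-b_2=0$. The last two rows follow from the proofs of Theorem~\ref{th:all}(i) and Theorem~\ref{th:ae}, since rescaling $b$ changes only the constant $\mu$ in (\ref{dio}).

\section{Conclusion}

For parallel relay networks with noiseless links, a low-rank common noise and fixed gains in general position, this paper determines when the cut-set bound is within a constant of the capacity. For almost all gains, this is so when the common noise has rank $1$ or $N-1$. At every rank in between, the worst-case gap for almost all gains is $\Theta(L^{D/(D+1)})$, and scalar modulo quantization attains this order.

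\end{document}
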